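# Adaptive Estimators That Dominate Least Squares in Low-Leverage Regression with Exchangeable Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust estimators usually have a price: for some errors they are worse than least squares. We show that this price can be removed in regression with an intercept and small leverages. The errors are only assumed exchangeable. Quadratic risk for the $p$ slopes is computed conditionally on the order statistics of the errors, so no moments are needed. Let $h$ be the largest leverage. If $p\ge3$ and $h\log n$ is below an absolute constant, we construct an estimator whose risk is strictly smaller than that of least squares for every parameter and all nonconstant errors. If $h\log n\to0$ and the signal grows at most polynomially, the same estimator adapts to i.i.d. errors of any law. Its risk attains the information bound when the variance is finite, and is negligible relative to least squares otherwise. If also $ph\to0$, it is asymptotically efficient for every law with finite Fisher information. For any $p\ge1$ and any prescribed $a=o(1/h)$, an equivariant adaptive version has risk at most $1+e^{-a}$ times that of least squares. Three slopes are necessary for exact domination, and the order of the exponent is optimal when $nh$ is bounded.

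*Key words and phrases:* adaptive estimation, conditional risk, exchangeable errors, permutations, robust regression, Stein effect.

## 1. INTRODUCTION

We work with the linear model
$$Y=\mathbf X\beta+\varepsilon, \tag{1}$$
in which $\mathbf X$ is a fixed $n\times d$ matrix of rank $d$ with first column $\mathbf 1$, and the law of $\varepsilon$ is exchangeable. The intercept is then not identified, and we estimate the $p=d-1\ge1$ slopes.

Let the columns of the $n\times p$ matrix $U$ be orthonormal contrasts (vectors orthogonal to $\mathbf 1$) which, together with $\mathbf 1$, span the column space of $\mathbf X$. Denote the rows of $U$ by $u_i$ and the Euclidean norm by $|\cdot|$. Put
$$P=UU^T,\qquad h_i=|u_i|^2,\qquad h=\max_i h_i\ge p/n .$$
The slopes are in one-to-one linear correspondence with $\theta=U^T\mathbf X\beta$. The least squares estimator is $\hat\theta=U^TY$, and its residual vector is $r=Y-\bar Y\mathbf 1-U\hat\theta$.

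Let $\mathcal F$ be generated by the order statistics of the errors, and let $s^2=\sum_i(\varepsilon_i-\bar\varepsilon)^2/(n-1)$. LePage and Podgórski (1996) based their approach to long-tailed errors on conditioning on $\mathcal F$. Given $\mathcal F$, the errors are a random permutation of fixed numbers, and their Lemma 1 yields $E^{\mathcal F}|\hat\theta-\theta|^2=ps^2$. Any estimator $\delta$ can therefore be compared with least squares, without moment assumptions, through
$$R(\delta)=\frac{E^{\mathcal F}|\delta-\theta|^2}{ps^2}\qquad(s>0). \tag{2}$$

LePage and Podgórski also proposed to improve on least squares by deleting extreme residuals, with resampled permutations guiding the deletion. They argued that such a choice needs no further conditioning. That is true of a choice based on $\mathcal F$, but the actual choice is based on residuals. It is not clear whether it can be made without ever doing harm.

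In the language of Anscombe (1960), a robust method is an insurance policy, and its premium is the relative increase in risk when least squares should have been kept. We define the *premium* of $\delta$ as the supremum of $R(\delta)-1$ over all $\beta$ and all order statistics. The best possible protection is to do asymptotically as well as if the error law were known. We ask what premium this requires.

**PROPOSAL 1.** *Estimate the Fisher information of the standardized errors from the residuals. Use an efficient estimator if the estimate exceeds the normal value 1 by a small margin. Below the margin, average it with least squares, giving it a weight that decays exponentially.*

Near a sharp threshold, the decision would be made by the same permutation that produces the estimation error. With an exponential weight, replacing errors by residuals changes the weight by a *factor* close to one, however small the weight is. A gain that would be obtained with known order statistics therefore survives. The premium that remains is almost exponentially small in $1/h$, and a very slight shrinkage can pay for it.

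**PROPOSAL 2.** *With at least three slopes, replace least squares in Proposal 1 by a slightly shrunken version, and reduce the weight further when $|\hat\theta|$ is exponentially large.*

*Illustration.* Fit a cubic polynomial at $n$ equally spaced points of $[0,1]$. For large $n$, Proposal 2 beats least squares for every $\beta$ and all nonconstant exchangeable errors. For fixed $\beta$ it asymptotically halves the risk under double exponential errors, and it attains the efficient normal limit under Cauchy errors.

Earlier work gives efficiency and domination separately. Adaptive estimation goes back to Stein (1956a) and Stone (1975), and for regression to Dionne (1981) and Bickel (1982). Selecting a procedure from order statistics is reviewed by Hogg (1974). Normal scores procedures are asymptotically never worse than least squares (Chernoff and Savage, 1958), and Gervini and Yohai (2002) combine high breakdown with full normal efficiency. These are limit statements at a fixed error law. They do not bound the risk by that of least squares at a given $n$.

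Exact domination originates with Stein (1956b) and James and Stein (1961). It extends to known nonnormal laws (Brown, 1966), to independent coordinates under moment conditions (Shinozaki, 1984), and simultaneously to spherically symmetric laws (Cellier, Fourdrinier, and Robert, 1989). Fathi, Goldstein, Reinert, and Saumard (2022) treat further classes in high dimension. These estimators do not exploit the shape of an unknown error law. Recent finite-sample work on (1), such as Lei and Bickel (2021) and Wen, Wang, and Wang (2022), concerns tests. We know of no earlier adaptive estimator shown to dominate least squares, even over i.i.d. errors with finite variance.

Our results establish what is possible. The tuning constants are chosen to keep the proofs short and are not meant for practical use.

## 2. MAIN RESULTS

Functions act on vectors coordinatewise, and $\operatorname{ave}$ denotes the average of the coordinates. Fix $a\ge1$ with $ah$ small, and put
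$$k=(ah)^{-1/15},\qquad \tau=k^{-1/24},\qquad L=h^{-1/5},\qquad \hat s^2=\frac{|r|^2}{n-1}.$$
The standardized errors and residuals are $z=(\varepsilon-\bar\varepsilon\mathbf 1)/s$ and $\hat z=r/\hat s$.

*Step 1: extreme residuals.* Let $S_t(y)=\operatorname{sign}(y)(|y|-t)_+$, and define
$$v_i^2=\sum_jP_{ij}^2r_j^2,\qquad o_i=S_{L\hat s+v_i}(r_i),\qquad \hat\theta_1=\hat\theta-U^To,\qquad \tilde r=r+Po .$$
The term $v_i$ allows for contamination of the $i$th residual by large errors in other rows.

*Step 2: the score.* Let $\mathcal H$ be the Sobolev space with norm given by $\|\phi\|^2=\int(1+y^2)\sum_{j=0}^4\phi^{(j)}(y)^2\,dy$. Following the penalty method of Cox (1985), define for $x\in\mathbb R^n$
$$J(x)=\max_{\phi\in\mathcal H}\Big\{\operatorname{ave}\,(2\phi'-\phi^2)(x)-\|\phi\|^2/k\Big\}. \tag{3}$$
This is a penalized Fisher information of the empirical law of $x$. Let $\phi_x$ be the maximizer and $\chi_x=\phi_x/\max(J(x),1)$. As in Bickel (1975), take one scoring step:
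$$\hat\theta_2=\hat\theta_1+\hat s\,U^T\chi_{\hat z}(\tilde r/\hat s).$$

*Step 3: refinement.* Let $T$ be any equivariant estimator, meaning that $T(Y+\mathbf Xb)=T(Y)+U^T\mathbf Xb$. Let $\hat\theta_3$ be the point nearest to $T$ in the ball with center $\hat\theta_2$ and radius $\tau^2\hat s\sqrt p$. The choice of $T$ matters only in Theorem 4.

*Step 4: the weight.* The estimator of Proposal 1 is
$$\delta=(1-w)\hat\theta+w\hat\theta_3,\qquad w=\exp\{-a\tau^{-2}(1+2\tau-J(\hat z))_+\}. \tag{4}$$
If $r=0$ we put $\hat z=0$ and $\hat\theta_2=\hat\theta$. In particular, $\delta=\theta$ when the errors are constant.

**THEOREM 1.** *There are absolute constants $c_0,C>0$ with the following property. If $a\ge1$ and $ah\le c_0$, then for every $\beta$ and all nonconstant order statistics the equivariant estimator $\delta$ satisfies*
$$R(\delta)\le1+e^{-a} \tag{5}$$
*and*
$$R(\delta)\le\frac1{\max(J(z),1)}+C\tau. \tag{6}$$
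*If also $p\tau\le c_0$, then $E^{\mathcal F}(\omega\cdot(\delta-\theta))^2\le(1+e^{-a})s^2$ for every unit vector $\omega$, so that (5) holds for each contrast separately.*

For Proposal 2 let $M=I-P-\mathbf 1\mathbf 1^T/n$, and let $(c_j)$ solve $\sum_jM_{ij}^2c_j=1$ for all $i$. A unique solution exists for small $h$. Such weights were used by Hartley, Rao, and Kiefer (1969); see also Saunderson, Chandrasekaran, Parrilo, and Willsky (2012). Put
$$g=\frac1n\sum_jc_jr_j^2,\qquad D=\sum_j(Y_j-\bar Y)^2,\qquad \hat\theta_0=\Big(1-\frac g{40D}\Big)\hat\theta,$$
$$\delta^*=(1-w^*)\hat\theta_0+w^*\hat\theta_3,\qquad w^*=w\min\big(1,\,e^{4a}\hat s^2/|\hat\theta|^2\big). \tag{7}$$
Here $g/D=0$ if $D=0$, and the minimum is 1 if $\hat\theta=0$.

**THEOREM 2.** *Let $p\ge3$, $a\ge\log n$ and $ah\le c_0$. Then*
$$R(\delta^*)<1$$
*for every $\beta$ and all nonconstant order statistics. Moreover, $\delta^*$ satisfies (6) whenever $|\theta|\le e^{2a}s$.*

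All proofs are given in Section 4. Theorem 2 raises two questions. The *Dimension Problem* is whether three slopes are needed. The *Range Problem* is whether (6) can be extended to all $\theta$. Normal errors already settle both.

**THEOREM 3.** *Let $\eta\ge0$. Suppose that an estimator $\tilde\delta$ satisfies $E|\tilde\delta-\theta|^2\le p(1+\eta)$ for all $\beta$ when the errors are i.i.d. with the standard normal density $f_0$.*

(i) *If $p\le2$ and $\eta=0$, then $\tilde\delta=\hat\theta$ almost everywhere.*

(ii) *For every $N>0$ there is a $\beta$ with $|\theta|\le N$ such that, for i.i.d. errors with any density $f\le e^bf_0$,*
$$E|\tilde\delta-\hat\theta|^2\le e^{bn}\,(2p\eta+40p^2/N^2). \tag{8}$$

## 3. EFFICIENCY FOR ARBITRARY ERROR LAWS

The Fisher information of an arbitrary law $\mu$ is
$$I(\mu)=\sup_{\phi\in C_c^\infty}\int(2\phi'-\phi^2)\,d\mu\in(0,\infty]. \tag{9}$$
It is finite exactly when $\mu$ has an absolutely continuous density $f$ whose score $\psi_\mu=-f'/f$ lies in $L^2(\mu)$. In that case $I(\mu)=\int\psi_\mu^2\,d\mu$ (Huber, 1981, Theorem 4.2). The Cramér–Rao inequality gives $1/I(\mu)\le\operatorname{Var}\mu$. For nondegenerate $\mu$, equality holds only for normal laws.

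Consider a sequence of designs, with $p$ allowed to grow, and numbers $a_n\ge1$ with $a_nh\to0$. Throughout this section $\delta_n$ denotes either of the following:

* the estimator $\delta$, with arbitrary parameters $\beta_n$;
* the estimator $\delta^*$, with $p\ge3$, $a_n\ge\log n$, and $|\theta_n|=O(e^{a_n}s)$.

For nondegenerate i.i.d. errors the last condition means $|\theta_n|=O(e^{a_n})$. If $h\log n\to0$, the choice $a_n=(h^{-1}\log n)^{1/2}$ covers every signal of polynomial growth. For the finitely many $n$ with $a_nh>c_0$ we use least squares.

The first consequence of (6) needs no independence.

**COROLLARY 1.** *Fix any sequence of nonconstant order statistics. If the empirical law of $z$ converges weakly to $\mu$, then*
$$\limsup R(\delta_n)\le1/I(\mu).$$
*With or without such convergence, $R(\delta_n)\le\tilde s^2/s^2+o(1)$, where $\tilde s^2$ is the sample variance of the errors left after any $o(n)$ of them are removed.*

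Thus, on the scale (2), $\delta_n$ is as good as every reduced model of LePage and Podgórski that deletes $o(n)$ rows using the true ranks of the errors.

**COROLLARY 2.** *Let the errors be i.i.d. with any nondegenerate law $F$, of variance $\sigma^2\le\infty$. Then almost surely*
$$\limsup R(\delta_n)\le\frac1{\sigma^2I(F)},$$
*where the bound is zero if either factor is infinite. If $\sigma^2<\infty$, then also*
$$\limsup p^{-1}E|\delta_n-\theta_n|^2\le1/I(F). \tag{10}$$

*Remark 3.1.* The bound (10) is optimal even when $F$ is known. By the van Trees inequality (Gill and Levit, 1995), applied with the prior in the proof of Theorem 3, every estimator has maximal risk at least $p/(I(F)+10p/N^2)$ over $|\theta|\le N$.

**COROLLARY 3.** *Let $nh$ be bounded and $a_n\ge\log n$, without assuming $a_nh\to0$. The condition $a_n=o(n)$ is necessary and sufficient for the existence of each of the following:*

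(i) *estimators with premium at most $e^{-a_n}$ that satisfy (10) for all $F$ of finite positive variance and all $\beta_n$;*

(ii) *when $p\ge3$, estimators with $R\le1$ everywhere that satisfy (10) for all such $F$ whenever $|\theta_n|\le e^{a_n}$.*

When $\sigma^2=\infty$, Corollary 2 says only that least squares is beaten by an unbounded factor. Full efficiency is obtained by choosing $T$ as follows.

Fit (1) by minimizing the sum of $\rho(t)=\sqrt{1+t^2}$ over the residuals. Let $\theta^\circ$ be the resulting estimate of $\theta$, and let $r^\circ$ be its residual vector. Define $J^\circ$ and $\phi^\circ$ by (3), with $k$ replaced by $k^\circ=\max(1,(ph)^{-1/8})$. Put
$$T=\theta^\circ+U^T\phi^\circ_{r^\circ}(r^\circ)/J^\circ(r^\circ), \tag{11}$$
with $T=\theta^\circ$ if the denominator vanishes.

**THEOREM 4.** *Let $T$ be given by (11), and assume in addition that $ph\to0$. For i.i.d. errors with any law $F$ such that $I(F)<\infty$,*
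$$\delta_n-\theta_n=U^T\psi_F(\varepsilon)/I(F)+o_P(\sqrt p). \tag{12}$$
*In particular, for fixed $p$ the law of $\delta_n-\theta_n$ converges to $N(0,I(F)^{-1}I_p)$.*

*Remark 3.2.* No moment or symmetry condition is imposed on $F$. When $\sigma^2=\infty$, we do not claim that the unconditional mean squared error converges.

## 4. PROOFS

The letters $C,c$ denote positive absolute constants. We take $c_0$ small, so that $k$ and $n$ are large, and we use $1/n\le p/n\le h\le k^{-15}$ freely. A uniformly random permutation is denoted by $\pi$, and the Frobenius norm by $\|\cdot\|_F$.

**LEMMA 1.** *Let $x,y\in\mathbb R^n$ be contrasts.*

(i) *For every $v$, $E(v\cdot\pi x)^2\le|v|^2|x|^2/(n-1)$, with equality if $v$ is a contrast.*

(ii) *If $G$ has zero diagonal, then $E\big((\pi x)^TG\,\pi y\big)^2\le C\|G\|_F^2|x|^2|y|^2/n^2$.*

*Proof.* Part (i) is Lemma 1 of LePage and Podgórski (1996), applied after centering $v$.

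For (ii), expand the square and group the terms $G_{ij}G_{i'j'}$ by the pattern of coincidences among their indices. Consider a pattern with $m\in\{2,3,4\}$ distinct indices. The corresponding moment is a sum over $m$ distinct indices, divided by $n(n-1)\cdots(n-m+1)$. By inclusion and exclusion, this sum is a bounded combination of products of power sums $\sum_ix_i^\alpha y_i^\gamma$. Such a power sum vanishes if $\alpha+\gamma=1$, and otherwise has modulus at most $|x|^\alpha|y|^\gamma$. The moment thus has modulus at most $C|x|^2|y|^2n^{-m}$. Finally, the sum of $|G_{ij}G_{i'j'}|\le(G_{ij}^2+G_{i'j'}^2)/2$ over the pattern is at most $n^{m-2}\|G\|_F^2$. ∎

The next proof uses the permutation martingale of Maurey (1979). It also uses Theorem 3.5 of Pinelis (1994): if a Hilbert space martingale starts at zero and its increments are bounded by constants $b_j$ with $\sum b_j^2\le b^2$, then its norm exceeds $tb$ with probability at most $2e^{-t^2/2}$.

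**LEMMA 2.** *Let $\xi_1,\dots,\xi_n$ lie in a Hilbert space, with $\sum_j|\xi_j|^2\le n$, and let $\Omega=|\sum_ju_{\pi(j)}\otimes\xi_j|^2$. Then*
$$E\,\Omega e^{c\Omega/(nh)}\le Cp,\qquad E\,\Omega^2\le Cnhp .$$
*The same holds with $p$ replaced by 1 if $U$ is replaced by $U\omega$, where $|\omega|=1$.*

*Proof.* Order the $\xi_j$ by decreasing norm. Let $W_j$ be the conditional expectation of the sum given $\pi(1),\dots,\pi(j)$. Then $W_0=0$, and $E\Omega\le2p$ by Lemma 1(i).

Exchanging $\pi(j)$ and $\pi(l)$ for $l>j$ changes the sum by at most $4\sqrt h|\xi_j|$ in norm. This also bounds $|W_j-W_{j-1}|$, so we may take $b^2=16nh$.

By Doob's inequality, $|W_j|$ reaches $b$ with probability at most $2p/b^2$. When it first does so, it is at most $2b$. Applying Pinelis's bound conditionally from that time gives
$$\Pr\{\sqrt\Omega>(2+t)b\}\le(4p/b^2)e^{-t^2/2}.$$
Hence $\Pr\{\sqrt\Omega>tb\}\le(4p/b^2)e^{-t^2/8}$ for $t\ge4$. Integration shows that the event $\{\Omega>16b^2\}$ contributes at most $Cp$ to $E\,\Omega e^{\Omega/(16b^2)}$. Its complement contributes at most $eE\Omega$.

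The second bound follows from the first. The argument applies unchanged to $U\omega$. ∎

Sobolev's inequality on unit intervals gives
$$(1+|y|)\,|\phi^{(j)}(y)|\le C\|\phi\|,\qquad j\le3. \tag{13}$$
In particular $\phi(y)=\langle\phi,\kappa(y)\rangle$ for some $\kappa(y)\in\mathcal H$ with $\|\kappa(y)\|\le C$. Write $\Phi_x=2\phi_x'-\phi_x^2$.

**LEMMA 3.** *For $k\ge1$ and every $x$, we have $\|\phi_x\|\le Ck$ and*
$$J(x)=\operatorname{ave}\phi_x'(x)=\operatorname{ave}\phi_x(x)^2+\|\phi_x\|^2/k. \tag{14}$$
*If $t=|x-y|/\sqrt n$, then*
$$\|\phi_y-\phi_x\|+|J(y)-J(x)|\le Ck^2t,\qquad\|\chi_y-\chi_x\|\le Ck^3t,$$
$$\big|J(y)-J(x)-\operatorname{ave}(\Phi_x(y)-\Phi_x(x))\big|\le Ck^3t^2 .$$

*Proof.* The objective $\Lambda_x$ in (3) is continuous and strongly concave. It therefore has a unique maximizer, and $\Lambda_x(\phi_x)-\Lambda_x(\phi)\ge\|\phi-\phi_x\|^2/k$. Differentiating along multiples of $\phi_x$ gives (14). By (13), $\|\phi_x\|^2/k\le C\|\phi_x\|$.

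Put $\Lambda=\Lambda_y-\Lambda_x$. By (13), $\Lambda$ is Lipschitz with constant $Ckt$ on the ball of radius $Ck$, and $\Lambda(0)=0$. Therefore
$$\|\phi_y-\phi_x\|^2/k\le\Lambda(\phi_y)-\Lambda(\phi_x)\le Ckt\|\phi_y-\phi_x\|.$$
Together with $\Lambda(\phi_x)\le J(y)-J(x)\le\Lambda(\phi_y)$, this gives the remaining assertions. ∎

We now fix the order statistics. Apart from $T$, the construction is scale equivariant and ignores a common shift of the errors. Until Theorem 4 we use $T$ only through $|\hat\theta_3-\hat\theta_2|\le\tau^2\hat s\sqrt p$. We may therefore assume that $\varepsilon=z$ is a random permutation of a fixed contrast, with $|\varepsilon|^2=n-1$. Then $J=J(\varepsilon)$, $\chi=\chi_\varepsilon$ and $\Phi=\Phi_\varepsilon$ are nonrandom.

Put $Z=U^T\varepsilon$, $Q=|Z|^2$ and $y=P\varepsilon$. Then $r=\varepsilon-y$ and
$$0\le1-\hat s\le1-\hat s^2=\frac Q{n-1},\qquad|\hat z-\varepsilon|\le2\sqrt Q. \tag{15}$$
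Let $\varepsilon^c=\varepsilon-S_L(\varepsilon)$ be the errors clipped at $\pm L$. From now on,
$$\Omega=Q+|U^T\varepsilon^c|^2+k^{-4}|U^T\Phi'(\varepsilon)|^2+\Big|\sum_iu_i\otimes\kappa(\varepsilon_i)\Big|^2 .$$
Lemma 2 applies to $\Omega$ after division by an absolute constant. For all $\phi\in\mathcal H$ and $x\in\mathbb R^n$,
$$|U^T\phi(\varepsilon-x)|\le\|\phi\|(\sqrt\Omega+C|x|). \tag{16}$$

**LEMMA 4.** *We have $\hat\theta_1-\theta=U^T\varepsilon^c+A$, where $E|A|^2\le Cph^{1/5}$ and $|A|^2\le C(Q+nh)$.*

*Proof.* Here $A=U^T(S_L(\varepsilon)-o)$, so $|A|\le|S_L(\varepsilon)-o|$.

Let $o_i'=S_{L+v_i}(r_i)$. Then $|o_i-o_i'|\le L(1-\hat s)$. Both $o_i$ and $o_i'$ vanish unless $|r_i|>L\hat s$, which happens for at most $(n-1)/L^2$ indices. Thus
$$|o-o'|^2\le Q^2/(n-1)\le Q,\qquad E|o-o'|^2\le Chp .$$
Also $|o_i'-S_L(\varepsilon_i)|\le|y_i|+v_i$, and $\sum_iv_i^2=\sum_jh_jr_j^2\le nh$. This proves the pointwise bound.

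Next put $t_i^2=\sum_jP_{ij}^2\varepsilon_j^2$ and $o_i''=S_{L+t_i}(r_i)$. Minkowski's inequality gives $(v_i-t_i)^2\le\sum_jP_{ij}^2y_j^2$, so $|o'-o''|^2\le hQ$.

The variable $q_i=y_i^2-t_i^2$ is a quadratic form with zero diagonal. By Lemma 1(ii), $Eq_i^2\le Ch_i^2$. Moreover $|y_i|\le t_i+|q_i|^{1/2}$. If $|\varepsilon_i|\le L/2$, then
$$|o_i''-S_L(\varepsilon_i)|^2\le(|q_i|^{1/2}-L/2)_+^2\le4q_i^2 .$$
Otherwise the left side is at most $(|y_i|+t_i)^2\le8t_i^2+2|q_i|$. This second event has probability at most $4/L^2$, and $E(\varepsilon_j^2\mid\varepsilon_i)\le1$ for $j\ne i$. Hence
$$E\big(t_i^2+|q_i|;\ |\varepsilon_i|>L/2\big)\le h_i^2+4h_i/L^2+Ch_i/L .$$
Summing over $i$ gives $E|A|^2\le Cp(h+1/L)\le Cph^{1/5}$. ∎

**LEMMA 5.** *We have*
$$\hat\theta_2-\theta=U^T\chi(\varepsilon)+(1-J)_+(\hat\theta_1-\theta)+B,\qquad E|B|^2\le Cp/k, \tag{17}$$
*and $|\hat\theta_2-\theta|^2\le Ck^2(\Omega+nh)$.*

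*Proof.* Write $\hat\chi=\chi_{\hat z}$ and $y^c=P\varepsilon^c$. Then $\tilde r=\varepsilon-y^c-UA$ and $|y^c|^2\le\Omega$.

By (13), the derivative of $t\hat\chi(x/t)$ with respect to $t>0$ is bounded by $Ck$. So (15) gives
$$|\hat s\hat\chi(\tilde r/\hat s)-\hat\chi(\tilde r)|\le CkQ/\sqrt n\le Ck\sqrt Q,$$
where the first term is read as zero if $\hat s=0$. With (16) and Lemma 4, this proves the pointwise bound.

By Lemma 3, (15) and (16),
$$|U^T(\hat\chi-\chi)(\tilde r)|\le Ck^3\Omega/\sqrt n+Ck|A| .$$
Replacing the correction term in Step 2 by $U^T\chi(\tilde r)$ thus makes an error of mean square at most $Cp(k^6h+k^2h^{1/5})\le Cp/k$.

Let $m=\operatorname{ave}\chi'(\varepsilon)$, which equals $\min(J,1)$ by (14), and let $b_i=\chi'(\varepsilon_i)-m$. Taylor's formula gives
$$\big|U^T\chi(\tilde r)-U^T\chi(\varepsilon)+m(\hat\theta_1-\theta)\big|\le Ck|A|+Ck\Big(\sum_i(y_i^c)^4\Big)^{1/2}+\Big|\sum_iu_ib_iy_i^c\Big| .$$

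Let $x$ be $\varepsilon^c$ minus its average. Then $y^c=Px$, $|x|^2\le n$ and $|x_j|\le2L$. The diagonal part of the quadratic form $(y_i^c)^2$ is at most $4L^2h_i$, and Lemma 1(ii) applies to the rest. Hence
$$\sum_iE(y_i^c)^4\le CL^4hp=Cph^{1/5}.$$
Finally,
$$\sum_iu_ib_iy_i^c=\sum_{i\ne j}u_iP_{ij}b_ix_j+\sum_iu_ih_ib_ix_i .$$
Applying Lemma 1(ii) to each coordinate bounds the mean square of the first sum by $Ck^2\sum_{i,j}h_iP_{ij}^2\le Ck^2hp$. The second has mean square at most $E\sum_ih_i^2b_i^2x_i^2\le Ck^2hp$. Since $k^2h^{1/5}\le1/k$, (17) follows. ∎

By (14), $\operatorname{ave}\chi(\varepsilon)^2\le1/\max(J,1)$. Lemmas 1, 4 and 5 therefore give
$$E|\hat\theta_3-\theta|^2\le Cp\ \text{ always},\qquad E|\hat\theta_3-\theta|^2\le p(1/J+C\tau^2)\ \text{ if }J\ge1. \tag{18}$$
Put $\Gamma=|\hat\theta_3-\theta|^2+(|Z|+n^{-1/2})^2$. Then $E\Gamma\le Cp$ and $\Gamma\le Ck^2(\Omega+nh)$.

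The central step compares the actual weights with the nonrandom weights
$$w_0=\exp\{-a\tau^{-2}(1+2\tau-J)_+\},\qquad w_0^*=w_0\min(1,e^{4a}/|\theta|^2).$$

**LEMMA 6.** *We have $E|w-w_0|\Gamma\le Cw_0p/k$. If $a\ge\log n$, then also $E|w^*-w_0^*|\Gamma\le Cw_0^*p/k$.*

*Proof.* By (13), the functions $\Phi(x)$, $x\Phi'(x)$ and $\Phi''(x)$ are bounded by $Ck^2$. Hence
$$|\Phi(\hat z_i)-\Phi(r_i)|\le Ck^2\min(1,\log(1/\hat s))\le Ck^2Q/n,$$
$$\big|\operatorname{ave}(\Phi(r)-\Phi(\varepsilon))+Z\cdot U^T\Phi'(\varepsilon)/n\big|\le Ck^2Q/n .$$
The last bound of Lemma 3 and (15) now give
$$|J(\hat z)-J|\le Ck^3\Omega/n. \tag{19}$$
With $V=\Omega/(nh)$, it follows that $|\log(w/w_0)|\le Cah\tau^{-2}k^3V\le Ck^{-11}V$.

For the starred weights let $N=e^{2a}\ge n^2$ and $\nu(t)=N^2/\max(N,t)^2$. Since $|\hat\theta-\theta|\le\sqrt n$, we have $|\nu(|\hat\theta|)/\nu(|\theta|)-1|\le Ch$. The minimum in (7) lies between $\hat s^2\nu(|\hat\theta|)$ and $\nu(|\hat\theta|)$. Its ratio to $\nu(|\theta|)$ therefore differs from 1 by at most $Ch(1+V)$.

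In both cases the relative error of the weight is at most $\exp\{Ck^{-11}(1+V)\}-1$. Multiply this by $\Gamma$ and take expectations. The event $\{V\le k\}$ contributes at most $Ck^{-10}p$. On $\{V>k\}$ we have $\Gamma\le Ck^2\Omega$, and the relative error is at most $e^{cV/2}$, with $c$ as in Lemma 2. This event contributes at most
$$Ck^2e^{-ck/2}E\,\Omega e^{cV}\le Cp/k.\qquad∎$$

*Proof of Theorem 1.* By convexity, $|\delta-\theta|^2\le Q+w(|\hat\theta_3-\theta|^2-Q)$. Lemma 6 gives
$$R(\delta)\le1+w_0\big(p^{-1}E|\hat\theta_3-\theta|^2-1+C/k\big). \tag{20}$$
If $J\ge1+\tau$, the bracket is negative by (18). If $J<1+\tau$, then $w_0\le e^{-a/\tau}$ and the bracket is at most $C$. In either case $R(\delta)\le1+Ce^{-a/\tau}$.

For small $\tau$ this proves (5), and it proves (6) when $J<1+2\tau$. When $J\ge1+2\tau$ we have $w_0=1$, and (6) follows from (18) and (20).

For a single contrast, repeat the argument with squared components along $\omega$ in place of squared norms. By Lemmas 1 and 5, the analogue of the bracket is always at most $Cp$, and it is at most $1/J-1+Cp\tau^2$ when $J\ge1$. If $p\tau$ is small, the latter bound is negative for $J\ge1+\tau$, and $Cpe^{-a/\tau}\le e^{-a}$. ∎

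The next lemma adapts the expansion of Stein (1956b). The weights $c_j$ remove a first-order term that skewed errors would otherwise produce.

**LEMMA 7.** *If $p\ge3$, then $|\hat\theta_0-\hat\theta|\le n^{-1/2}$ and*
$$E|\hat\theta_0-\theta|^2\le p-\frac1{80(|\theta|^2+n)} .$$

*Proof.* Since $M$ is a projection with $M_{ii}\ge1-2h$, the absolute row sums of $(M_{ij}^2)-I$ are at most $6h$. So the $c_j$ exist, are unique, and satisfy $|c_j-1|\le12h$. Thus $0\le g\le2|r|^2/n\le2$ and $|g-\hat s^2|\le Ch\hat s^2$. As $D=|\hat\theta|^2+|r|^2\ge2|\hat\theta||r|$, the first assertion follows.

We have $ng=\varepsilon^TG\varepsilon$, where $G=M\operatorname{diag}(c_j)M$ has unit diagonal and $G\mathbf 1=0$. By exchangeability, for some constants $\alpha_0,\alpha_1,\alpha_2$,
$$E\varepsilon_i\varepsilon_j\varepsilon_l=\alpha_0+\alpha_1(1_{i=j}+1_{i=l}+1_{j=l})+\alpha_21_{i=j=l}.$$
Each term vanishes when summed against $G_{ij}u_l$, because $\sum_lu_l=0$. Therefore $EgZ=0$.

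Put $\zeta=\theta\cdot Z$ and $K=|\theta|^2+n-1$, so that $D=|U\theta+\varepsilon|^2=K+2\zeta$. We claim that $g/D\le10/K$. If $|\theta|^2\le4(n-1)$, this follows from $g/D\le2/n$. Otherwise it follows from $D\ge|\theta|^2/4\ge K/5$.

Repeated use of $g/D=g/K-2\zeta g/(KD)$ gives
$$E\frac{g\,Z\cdot\hat\theta}D=\frac{EgQ}K-\frac{2Eg\zeta^2}{K^2}-\frac2KE\frac{g\zeta Q}D+\frac4{K^2}E\frac{g\zeta^3}D .$$
Lemmas 1 and 2, (15) and the Cauchy–Schwarz inequality give
$$EgQ\ge(1-Ch)p,\qquad Eg\zeta^2\le(1+Ch)|\theta|^2,$$
$$E|\zeta|Q\le C|\theta|\sqrt{nhp},\qquad E|\zeta|^3\le C|\theta|^3\sqrt{nh}.$$
Since $|\theta|^2\le K$ and $|\theta|\sqrt n\le K$, we obtain
$$E\frac{g\,Z\cdot\hat\theta}D\ge\frac{p-2-Cp\sqrt h}K\ge\frac1{2K}.$$
Also $|g\hat\theta/D|^2\le g^2/D\le20/K$. The risk of $\hat\theta_0$ is therefore at most
$$p-\frac1{40K}+\frac{20}{1600K}=p-\frac1{80K}.\qquad∎$$

*Proof of Theorem 2.* By convexity, $|\delta^*-\theta|^2\le|\hat\theta_0-\theta|^2+w^*\Delta$, where $\Delta=|\hat\theta_3-\theta|^2-|\hat\theta_0-\theta|^2$. Lemma 7 gives $|\Delta|\le\Gamma$ and $E|\hat\theta_0-\theta|^2\ge p(1-2\sqrt h)$. By Lemmas 6 and 7,
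$$E|\delta^*-\theta|^2\le p-\frac1{80(|\theta|^2+n)}+w_0^*\big(E|\hat\theta_3-\theta|^2-p+Cp/k\big). \tag{21}$$
If $J\ge1+\tau$, the last term is negative by (18). If $J<1+\tau$, we use $p\le n\le e^a$ to bound it by
$$Cpe^{-a/\tau}\min(1,e^{4a}/|\theta|^2)\le\frac{Ce^{5a-a/\tau}}{|\theta|^2+n}.$$
For small $\tau$ this is less than $1/(80(|\theta|^2+n))$. Hence $R(\delta^*)<1$, which also gives (6) for $J<1+2\tau$. If $J\ge1+2\tau$ and $|\theta|\le e^{2a}$, then $w_0^*=1$, and (6) follows from (18) and (21). ∎

We now drop the normalization of the errors.

*Proof of Theorem 3.* Restrict attention to $\mathbf X\beta=U\theta$ and standard normal errors. Then $\hat\theta$ is sufficient.

For $p\le2$, $\hat\theta$ is admissible under squared error (Blyth, 1951; Stein, 1956b). The estimator $E(\tilde\delta\mid\hat\theta)$ has risk at most $p$, so strict convexity of the loss forces it to equal $\hat\theta$. The risk of $\tilde\delta$ is then $p+E|\tilde\delta-\hat\theta|^2$, which proves (i).

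For (ii) we use Blyth's method. Give the coordinates of $\theta$ independent priors with densities proportional to $(1-pt^2/N^2)_+^2$. Each has Fisher information $10p/N^2$, and $|\theta|\le N$.

Let $\Pi$ be the joint prior density and $\delta_\Pi$ the posterior mean. Integration by parts gives $\delta_\Pi-\hat\theta=E(\nabla\log\Pi(\theta)\mid Y)$, so $E|\delta_\Pi-\hat\theta|^2\le10p^2/N^2$. Comparing Bayes risks gives
$$E|\tilde\delta-\delta_\Pi|^2\le p\eta+E|\hat\theta-\delta_\Pi|^2 .$$
Thus $E|\tilde\delta-\hat\theta|^2\le2p\eta+40p^2/N^2$ on average over the prior, and hence for some $\theta$. The likelihood ratio of $f$ to $f_0$ in a sample of size $n$ is at most $e^{bn}$, which gives (8). ∎

*Proof of Corollary 1.* Inserting a fixed $\phi\in C_c^\infty$ in (3) and using (9) shows that $\liminf J(z)\ge I(\mu)$. Now apply (6).

For the second assertion, the empirical laws of $z$ are tight, so it suffices to consider a subsequence along which they converge to some $\mu$. Removing $o(n)$ coordinates does not change the limit. By Fatou's lemma, $1/I(\mu)\le\operatorname{Var}\mu\le\liminf\tilde s^2/s^2$. ∎

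*Proof of Corollary 2.* If $\sigma^2<\infty$, the empirical law of $z$ converges almost surely to the standardized version $\mu$ of $F$, and $I(\mu)=\sigma^2I(F)$.

If $\sigma^2=\infty$, then $s\to\infty$ almost surely, so every weak limit is a point mass. Its mean is zero by uniform integrability, and its information is infinite.

Corollary 1 applies in both cases. For (10), note that $R(\delta_n)\le2$ and that $s^2\to\sigma^2$ in $L^1$. ∎

*Proof of Corollary 3.* Sufficiency follows from Theorems 1 and 2 and Corollary 2.

Suppose that $a_n\ge\gamma n$ along a subsequence, with $\gamma>0$. Choose a nonnormal density $f\le e^{\gamma/2}f_0$, for example $f_0(t)(1+\alpha\sin t)$ with small $\alpha>0$. Apply (8) with $\eta=e^{-\gamma n}$ and $N=e^{\gamma n}$. For suitable $|\theta_n|\le e^{a_n}$, any estimators as in (i) or (ii) differ from $\hat\theta$ by $o(1)$ in mean square under $f$. Their risk divided by $p$ then tends to $\sigma^2>1/I(F)$, contradicting (10). ∎

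In the rest of this section the errors are i.i.d. with $I=I(F)<\infty$, and constants may depend on $F$. Put $Z^*=U^T\psi_F(\varepsilon)/I$, so that $E|Z^*|^2=p/I$.

**LEMMA 8.** *Let the penalty parameter in (3) satisfy $k\to\infty$ and $k=o(\sqrt n)$. Let $m$ and $\lambda>0$ be $\mathcal F$-measurable, and let $x=(\varepsilon-m\mathbf 1)/\lambda$. Fix $C_1$. On the events $\{1/C_1\le\lambda\le k^{1/8},\ |m|\le C_1\lambda\}$,*
$$J(x)/\lambda^2=I+o_P(1),\qquad U^T\phi_x(x)/\lambda=IZ^*+o_P(\sqrt p).$$

*Proof.* Put $\tilde I=J(x)/\lambda^2$. For fixed $q\in C_c^\infty$, the function $\phi(y)=\lambda q(m+\lambda y)$ has $\|\phi\|^2=O(\lambda^9)$. Inserting it in (3) gives
$$\tilde I\ge\operatorname{ave}\,(2q'-q^2)(\varepsilon)-O(\lambda^7/k).$$
By the law of large numbers and (9), $\tilde I\ge I-o_P(1)$.

Let $\psi(t)=\phi_x((t-m)/\lambda)/\lambda$. By (14), $\operatorname{ave}\psi'(\varepsilon)=\tilde I$ and $\operatorname{ave}\psi(\varepsilon)^2\le\tilde I$. The norm of $\psi$ in the ordinary Sobolev space $H^2(\mathbb R)$ is $O(k)$.

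On that space the functionals $q\mapsto q(\varepsilon_i)\psi_F(\varepsilon_i)-q'(\varepsilon_i)$ are i.i.d. Their norms are at most $C(1+|\psi_F(\varepsilon_i)|)$, and they have mean zero by integration by parts. Their average therefore has norm $O_P(n^{-1/2})$. Consequently $\operatorname{ave}\,(\psi\psi_F)(\varepsilon)=\tilde I+o_P(1)$, and
$$0\le\operatorname{ave}\,(\psi-\psi_F)(\varepsilon)^2\le I-\tilde I+o_P(1).$$
Thus $\tilde I\to I$, and this average tends to zero. Since $\psi$ is $\mathcal F$-measurable, Lemma 1(i) gives $U^T(\psi-\psi_F)(\varepsilon)=o_P(\sqrt p)$. ∎

*Proof of Theorem 4.* We treat $T$, then $\hat\theta_3$, then the weights.

*The estimator $T$.* The preliminary fit is handled as in Huber (1973). Choose $m$ with $E\rho'(\varepsilon_1-m)=0$. Put $\varepsilon^\circ=\varepsilon-m\mathbf 1$, $\gamma=E\rho''(\varepsilon_1^\circ)>0$ and $U_+=[\mathbf 1/\sqrt n,\,U]$. Then $r^\circ=\varepsilon^\circ-U_+b$, where $b$ minimizes $\sum_i\rho((\varepsilon^\circ-U_+b)_i)$.

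At zero, the gradient of this convex function has mean square at most $p+1$. The Hessian at zero differs from $\gamma$ times the identity by $O_P(\sqrt{ph})$ in Frobenius norm. Between zero and $b$ it changes by at most $C\sqrt h|b|$ in operator norm. Since $ph\to0$, convexity gives $|b|=O_P(\sqrt p)$.

Let $\phi=\phi^\circ_{\varepsilon^\circ}$ and $\tilde I=J^\circ(\varepsilon^\circ)$. By Lemma 3,
$$\|\phi^\circ_{r^\circ}-\phi\|+|J^\circ(r^\circ)-\tilde I|=O_P\big((k^\circ)^2\sqrt h\big)=o_P(1).$$
As in (16), Lemma 2 applied to the $\kappa(\varepsilon_i^\circ)$ shows that $U^T(\phi^\circ_{r^\circ}-\phi)(r^\circ)=o_P(\sqrt p)$. Taylor's formula gives
$$U^T\phi(r^\circ)=U^T\phi(\varepsilon^\circ)-\tilde I(\theta^\circ-\theta)-Gb+O(k^\circ\sqrt h|b|^2),$$
where $G=U^T\operatorname{diag}(\phi'(\varepsilon_i^\circ)-\tilde I)U_+$.

By (14) and Lemma 1(i), $E\|G\|_F^2\le C(k^\circ)^2ph\to0$. The last two terms of the expansion are therefore $o_P(\sqrt p)$. Lemma 8, with $\lambda=1$ and penalty parameter $k^\circ\le n^{1/8}$, yields
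$$T-\theta=Z^*+o_P(\sqrt p). \tag{22}$$

*The estimator $\hat\theta_3$.* With probability tending to one, $s\ge1/C_1$ and $|\bar\varepsilon|\le C_1s$ for some constant $C_1$. The second bound holds because $\bar\varepsilon$ is within $s$ of the sample median. Also $\hat s/s\to1$ in probability. Put $\ell=k^{1/8}=\tau^{-3}$.

On $\{s\le\ell\}$, apply Lemma 8 with $m=\bar\varepsilon$ and $\lambda=s$. It gives $J(z)=s^2(I+o_P(1))$. Since $\sigma^2I\ge1$, we have $s(1-J(z))_+=o_P(1)$ and $\max(J(z),1)/s^2=I+o_P(1)$. In the original units the remainder in (17) is $O_P(\ell\sqrt{p/k})=o_P(\sqrt p)$. Hence $\hat\theta_2-\theta=Z^*+o_P(\sqrt p)$. As $\hat\theta_3$ lies on the segment from $\hat\theta_2$ to $T$, it has the same expansion.

On $\{s>\ell\}$ we show that $\hat\theta_3=T$ with probability tending to one. Choose $q\in C_c^\infty$ with $q(t)=t$ on $[-1,1]$. Then $2q'-q^2$ is bounded, and it is at least 1 on $[-1,1]$. So for a sufficiently small constant $\alpha>0$, with probability tending to one,
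$$\operatorname{ave}\,(2q'-q^2)(t\varepsilon)\ge1/2\quad\text{for all }t\in[0,\alpha].$$
Inserting $\phi(y)=\alpha\ell\,q(\alpha\ell(y+\bar\varepsilon/s))$ in (3) gives
$$J(z)\ge\alpha^2\ell^2/2-O(\ell^9/k)\ge\alpha^2\ell^2/4 .$$
By Lemma 5, $|\hat\theta_2-\theta|=O_P(s\sqrt p/\ell)$. By (22) and $s>\ell$, the same bound holds for $|T-\theta|$. This is of smaller order than the radius $\tau^2\hat s\sqrt p$, as required.

In both cases, $\hat\theta_3-\theta=Z^*+o_P(\sqrt p)$.

*The weights.* If $F$ is not normal, the proofs of Corollaries 1 and 2 give $\liminf J(z)\ge\sigma^2I>1$. By (19), $J(\hat z)-J(z)=O_P(k^3h)=o_P(1)$. Thus $w=1$ with probability tending to one. The same holds for $w^*$, because $|\hat\theta|\le|\theta|+s\sqrt n=O(e^{a_n}s)$. On these events $\delta_n=\hat\theta_3$.

If $F$ is normal, then $\hat\theta-\theta=Z^*$ and $|\hat\theta_0-\hat\theta|\le s/\sqrt n$, so (12) holds whatever the weights are.

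For fixed $p$, the normal limit follows from Lindeberg's theorem, since $h\to0$. ∎

## 5. EXAMPLES

**EXAMPLE 1.** Take two groups of equal size, so that $p=1$ and $h=1/n$. As in the first example of LePage and Podgórski (1996), let the errors be standard normal noise plus one gross error of size $\sqrt n$ in a random row. Then $s^2\to2$, and the empirical law of $z$ tends to $N(0,1/2)$. Corollary 1 gives $\limsup R(\delta)\le1/2$, which is what least squares achieves when told which row to delete. With $a=n/\log n$, the premium over all exchangeable errors is at most $e^{-n/\log n}$ for large $n$. By Theorem 3(i), it cannot be zero.

**EXAMPLE 2.** For polynomial regression of fixed degree $p$ at equally spaced points, $nh$ is bounded, and we may again take $a=n/\log n$. Under standard Cauchy errors, $\hat\theta-\theta$ is of order $\sqrt n$. Since $I(F)=1/2$, Theorem 4 gives the limit $N(0,2I_p)$ for $\delta-\theta$. If $p\ge3$, then $\delta^*$ has the same limit whenever $|\theta|\le e^{n/\log n}$. For large $n$ it also strictly dominates least squares at every $\beta$.

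**EXAMPLE 3.** In a one-way layout with $p+1\ge4$ groups of $m$ observations, $h<1/m$. Theorem 2 applies with $a=\log n$ as soon as $m\ge c_0^{-1}\log n$, so the number of groups may be almost proportional to $n$. Suppose that $m/\log n\to\infty$ and that the group means are bounded. For double exponential errors $\sigma^2I(F)=2$, and $\delta^*$ asymptotically halves the risk. For uniform errors, discrete errors, or errors of infinite variance, its relative risk tends to zero.

Our arguments need small leverages. They do not cover the geometric design in the third example of LePage and Podgórski (1996), where $h$ is about $3/8$. They also leave open the best exponent of the premium when $nh$ is unbounded.
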